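# Universal Facility Location with Uniform Lower and Upper Bounds: a Constant Factor without Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric universal facility location when clients must be served in batches of between $L$ and $U$ clients, and each facility pays its own non-decreasing function of its number of batches. The bounds $L\le U$ are part of the input and are common to all facilities. We give a deterministic polynomial-time algorithm that respects both bounds exactly and whose approximation ratio is an absolute constant. In particular, facility location with uniform lower and upper bounds and arbitrary opening costs has a constant-factor approximation. Earlier constant-factor algorithms for this problem violate at least one of the bounds.

## 1 Introduction

In universal facility location, the cost of a facility may be any non-decreasing function of its load. The known algorithms depend on this monotonicity: capacity that has been paid for may be left unused. Many services do not work in this way. A vehicle, a class or a production run needs a minimum number of clients and cannot exceed a maximum. When the two numbers are close, most small loads are infeasible, and moving one client can force changes far away. The following model adds this constraint to the universal one.

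**Batched Universal Facility Location.** We are given a set $\mathcal C$ of $n$ clients, a set $\mathcal F$ of facilities, a metric $d$ on $\mathcal C\cup\mathcal F$, and integers $1\le L\le U\le n$. Each facility $i$ has a non-decreasing function $g_i:\{0,\dots,n\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $g_i(0)=0$.

A solution partitions the clients into *batches* with sizes in $[L,U]$ and assigns each batch to a facility. A facility $i$ with $b$ batches pays $g_i(b)$, and each client pays the distance to its facility. The total cost is to be minimized.

For $L=U=1$ this is universal facility location. If $g_i(b)=\infty$ for $b\ge2$, it is facility location with uniform lower and upper bounds. For $L=U$ it covers loads that must be multiples of a given number, and clustering into parts of equal size.

**Related works.** Universal facility location is due to Mahdian and Pál [15]. Their ratio was improved by Vygen [20], then to $5.83+\epsilon$ by Angel, Nguyen and Regnault [3], and to $5+\epsilon$ by Bansal, Garg and Gupta [4]. Among non-monotone costs, constant ratios are known for lower bounds alone [19, 1, 14] and for parity constraints without capacities [13].

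Friggstad, Rezapour and Salavatipour [8] considered lower and upper bounds together, and obtained a constant ratio while violating both by constant factors. For uniform bounds, Grover, Gupta and Dabas [10] respect the lower bound and exceed the upper bound by a factor $5/2$. Their later framework [11] also exceeds the upper bound. Without violation, the best guarantee we know of is the logarithmic one given by tree embeddings [7] and dynamic programming. The case of equal cluster sizes is the special case of capacitated $k$-median with no spare capacity; see [6] for that problem.

**Contributions.** We give a deterministic polynomial-time $O(1)$-approximation for the batched problem, with no violation and with a constant independent of $L$ and $U$ (Theorem 1). The constant is very large and we do not optimize it. We do not treat bounds that depend on the facility, or arbitrary non-monotone costs.

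We first move the freedom $U-L$ from the batches to the clients, where it becomes a small *slack* in the weight of each client. The problem is then to find an integer vector close to a given one in a transport norm. Where slack is plentiful, we reduce to universal facility location and call the algorithm of [3]. Where it is scarce, we *decode* the numbers of batches in an optimal solution, up to a transport of cost proportional to the optimum. Decoding is the main step.

We borrow several tools: the round-or-cut method [5, 2], moat growing [9], greedy clustering by radii [18], and the exchange argument of Mendelsohn and Dulmage [16]. Lemma 4 adapts the ball construction of Jerrard [12] and Sandier [17] for Ginzburg–Landau vortices. Reducing a lower-bounded problem to a monotone one goes back to Svitkina [19].

## 2 Algorithm and Analysis

We assume that some solution has finite cost. By adding a tiny amount to all distances, we may also assume that distinct points are at positive distance. The notation $O(\cdot)$ hides absolute constants only.

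### 2.1 Operations

**Transport norms.** Let $(V,d)$ be a finite metric space and $z\in\mathbb R^V$. Write $z(X)=\sum_{v\in X}z_v$. If $z(V)=0$, let $\|z\|$ be the minimum cost of a plan that ships the positive part of $z$ to its negative part. Otherwise let $\|z\|=\infty$.

A *price* is a 1-Lipschitz function $\psi\ge0$. We define $\|z\|_\psi$ in the same way, except that a plan may also cancel any part of $z_v$, of either sign, at cost $\psi(v)$ per unit. Integer vectors have integral optimal plans. By duality,

$$\|z\|_\psi=\max\{\langle\pi,z\rangle:\ \pi\text{ is 1-Lipschitz and }|\pi|\le\psi\}.\tag{1}$$

We write $\|z\|_S$ when $\psi=d(\cdot,S)$, and $\|z\|_{v,r}$ when $\psi$ is the *cone* $\psi_{v,r}=\max\{r-d(\cdot,v),0\}$. The triangle inequality gives the following fact.

> **(S)** Suppose that $d(v_i,v_j)\ge r_i+r_j$ for all $i\ne j$, and that each $\pi_i$ is 1-Lipschitz with $|\pi_i|\le\psi_{v_i,r_i}$. Then the $\pi_i$ have disjoint supports and their sum is 1-Lipschitz.

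**Flow instances.** A *flow instance* consists of a metric space $(V,d)$, a *mass* $x\in\mathbb Q^V$, a *slack* $\sigma\in\mathbb Q_{\ge0}^V$ and a set $N\subseteq V$ of *centres*. Each centre has a function $h_v:\mathbb Z\to[0,\infty]$ such that

$$h_v(b)\le h_v(a)+h_v(c)\quad\text{whenever }a\le b\le c.\tag{2}$$

A solution is a pair $(y,s)$ with $y\in\mathbb Z^N$ and $0\le s\le\sigma$. Its cost is $h(y)+\|x+s-y\|$, where $h(y)=\sum_vh_v(y_v)$. In all our instances, $h_v$ is finite only on a polynomially bounded range, and the entries of $x$ and $\sigma$ are polynomially bounded multiples of $1/(LU)$.

**Lemma 1.** *A batched instance with optimum $\mathrm{OPT}$ can be transformed into a flow instance with $N=V$ and optimum at most $4\,\mathrm{OPT}$. Any solution of the latter yields, in polynomial time, a batched solution of no greater cost.*

*Proof.* Let $q=\max\{1,\lfloor U/(2L)\rfloor\}$ and $U'=U/q$. Then $L\le U'<4L$, and either $q=1$ or $U'\ge2L$. Take $V=\mathcal C\cup\mathcal F$ and multiply the distances by $U'$. A client has mass $1/U'$ and slack $1/L-1/U'$, and its function is $0$ at $0$ and infinite elsewhere. A facility has no mass or slack, and $h_i(y)=g_i(\lceil y/q\rceil)$ for $0\le y\le n$, with $h_i$ infinite elsewhere.

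Suppose that facility $i$ serves $u>0$ clients in $b$ batches. Put $y_i=\lceil u/U'\rceil\le qb$. Then $y_iL\le u$: this follows from $y_i\le b$ if $q=1$, and from $u\ge L$ and $U'\ge2L$ otherwise. Give each of these clients the weight $x_v+s_v=y_i/u\in[1/U',1/L]$ and ship it to $i$. Connection costs grow by a factor at most $U'/L<4$.

Conversely, take a plan for a solution $(y,s)$ and divide the shipments of each client by its weight. This gives a fractional assignment of no greater cost. The load of $i$ lies in $[Ly_i,U'y_i]\subseteq[Lb_i,Ub_i]$, where $b_i=\lceil y_i/q\rceil$. A minimum-cost flow makes the assignment integral within the latter bounds. The clients of $i$ can then be split into $b_i$ batches. $\square$

For a centre $c$, let $\ell_c$ be the distance to the nearest other centre. A flow instance is *$\lambda$-loose* if it has one centre, or if every centre $c$ has total slack at least $\lambda$ within distance $\ell_c/4$.

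Let $\rho_\lambda(v)$ be the least radius of a closed ball around $v$ with slack at least $\lambda$, or $\infty$ if there is none. The *$\lambda$-net* $S$ is built by scanning $N$ in increasing order of $\rho_\lambda$, and keeping $v$ unless a kept point lies within distance $4\rho_\lambda(v)$. Thus $d(v,S)\le4\rho_\lambda(v)$ for all $v\in N$, and an instance with centres $S$ is $\lambda$-loose.

The algorithm uses three operations.

- `Merge`$(m,\lambda)$, for $m\in\mathbb Z^N$: assign each centre to a nearest point of the $\lambda$-net $S$, and let $N_c$ be the set assigned to $c$. Replace $N$ by $S$, replace $x$ by $x-m$, and give $c\in S$ the function
$$h'_c(b)=\min\Big\{\sum_{v\in N_c}\big(h_v(m_v+e_v)+d(v,c)|e_v|\big):\ e\in\mathbb Z^{N_c},\ e(N_c)=b\Big\}.$$
- `Bracket`: solve a transport problem with arbitrary costs at the points, where each chosen value only has to lie between two values that are paid for (Lemma 3).
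- `Decode`: round the mass to an integer vector cheaply, using the points of a net as free sinks (Lemma 8).

**Lemma 2.** *For polynomially bounded $m$, `Merge`$(m,\lambda)$ produces a $\lambda$-loose flow instance in polynomial time. Every new solution yields an old one of no greater cost. Every old solution $(y,s)$ yields a new one whose cost is greater by at most $2\sum_vd(v,S)|y_v-m_v|$.*

*Proof.* A knapsack dynamic program computes $h'_c$. If $a\le b\le a'$, some integer vector of sum $b$ lies coordinatewise between the minimizers for $a$ and $a'$. Hence (2) is preserved. Solutions correspond through $y=m+e$, and gathering each $e_v$ at its point of $S$ changes the norm by at most $\sum_vd(v,S)|e_v|$. $\square$

We use the following consequence of [3]: metric universal facility location with unit demands has a polynomial-time 6-approximation. Infinite costs can be replaced by large numbers.

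**Lemma 3.** *Let each point $v$ have a function $H_v:\mathbb Z\to[0,\infty]$ that is finite only on a polynomially bounded range, and let $\Omega=\min_z(H(z)+\|z\|)$ be finite. In polynomial time one can find integer vectors $z^-\le z\le z^+$ with $H(z^-)+H(z^+)+\|z\|\le18\,\Omega$.*

*Proof.* Let $z^0_v$ minimize $H_v$, and let $H_v^+(a)=\min\{H_v(b):b\ge\max(a,z_v^0)\}$. This function is non-decreasing and at most $H_v$.

Let $M$ bound all the ranges. At each $v$, place $M$ clients and a facility whose cost at load $M+a$ is $H_v^+(a)-H_v(z_v^0)$. The connection cost of the loads $M+a$ is $\|a\|$. The 6-approximation therefore gives vectors $a\le z^+$ with $z^+\ge z^0$ and $H(z^+)+\|a\|\le6\Omega$. Reversing signs gives $b\ge z^-$ with $z^-\le z^0$ and $H(z^-)+\|b\|\le6\Omega$.

Start from $b$ and take an integral optimal plan from $b$ to $a$. At each $v$ with $b_v>z_v^+$, execute exactly $b_v-z_v^+$ of its unit shipments. A receiving point $u$ ends at a value at most $a_u\le z_u^+$. The resulting vector $z$ lies between $z^-$ and $z^+$, and $\|z\|\le\|b\|+\|b-a\|\le2\|b\|+\|a\|$. $\square$

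Under (2) we have $H(z)\le H(z^-)+H(z^+)$, so `Bracket` is then a constant-factor approximation. By scaling, Lemma 3 also applies to functions on the multiples of $1/(LU)$.

### 2.2 Decoding

Fix $\kappa=2^{-9}$ and $\eta=1/48$. The next lemma says that a vector that is small in every ball cannot cancel an integer vector.

**Lemma 4.** *There is an absolute constant $K$ with the following property. Let $\psi$ be a price, and suppose that $\|\xi\|_{v,r}\le r/4$ for all $v\in V$ and $r\le\kappa\psi(v)$. Then $\|E\|_\psi\le K\|E-\xi\|_\psi$ for every $E\in\mathbb Z^V$.*

*Proof.* Put $\Delta=\|E-\xi\|_\psi$, $\epsilon=\kappa/100$ and $a(v)=\epsilon\psi(v)$. Embed $V$ isometrically in a normed space. For a closed ball $B$ of that space, with centre $o$ and radius $r$, let $\|\cdot\|_B$ be the norm with price $\psi_{o,r}$. Call $B$ *dense* if $\|E\|_B\ge r$.

Consider pairwise disjoint dense balls $B_i$ of radii $r_i$, each containing a point $v_i\in V$ with $r_i\le3a(v_i)$. The cone of $B_i$ is at most $\psi_{v_i,2r_i}\le\psi$, so $\|\xi\|_{B_i}\le r_i/2\le\|E\|_{B_i}/2$. By (1) and (S), $\sum_i\|E-\xi\|_{B_i}\le\Delta$. Hence

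$$\sum_ir_i\le\sum_i\|E\|_{B_i}\le2\Delta.\tag{3}$$

Call $v\in V$ *covered* if it lies in a dense ball with radius in $[a(v),3a(v)]$. Points with $\psi(v)=0$ are covered.

*Uncovered points.* Start with a ball of radius zero at each uncovered point. We maintain disjoint dense balls, each of which contains an uncovered point $v$ with $a(v)$ larger than its radius.

Call $B$ *settled* if the restriction $E|_B$ satisfies $\|E|_B\|=\|E\|_B$. If $B$ is not settled, every optimal integral plan for $\|E\|_B$ cancels at least one unit inside $B$. Increasing the radius by a small $\delta$ then increases $\|E\|_B$ by at least $\delta$. So we can grow $B$, keeping it dense, until it is settled or touches another ball. Its radius cannot reach $a(v)$, because $v$ is uncovered.

When two balls meet, replace them by a ball that contains both and whose radius is the sum of their radii. Repeat until the balls are disjoint. Each ball formed is dense by (S), applied to the interior-disjoint balls present at the moment of contact. If the two balls have uncovered points $v_1$ and $v_2$, the new radius satisfies
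$$r<a(v_1)+a(v_2)\le2a(v_1)+2\epsilon r.$$
Thus $r\le3a(v_1)$, and so $r<a(v_1)$ because $v_1$ is uncovered. The invariant is maintained.

Every growth step ends by settling or merging, so eventually all balls are settled. Write $E=E'+E''$, where $E'$ is the restriction of $E$ to these balls. Then $\|E'\|\le2\Delta$ by (3), and $E''$ is supported on covered points.

*Covered points.* Fix a witnessing ball for each covered point. Let $Z$ be a maximal set of covered points whose balls are disjoint. By (3), $\sum_{v\in Z}a(v)\le2\Delta$.

Each covered point $u$ has a point $v\in Z$ with $d(u,v)\le6a(u)+6a(v)$. This implies $d(u,v)\le13a(v)$ and $a(u)\le2a(v)$. So the price $\chi=\max_{v\in Z}\psi_{v,15a(v)}$ is at most $\psi$ everywhere, and at least $\epsilon\psi$ on the support of $E''$. Consequently,
$$\epsilon\|E''\|_\psi\le\|E''\|_\chi\le\|E'\|+\Delta+\|\xi\|_\chi .$$

It remains to bound $\|\xi\|_\chi$. Let $\pi$ attain the maximum in (1). Let $\chi_i$ be the maximum of the first $i$ cones, and let $\pi_i$ be $\pi$ truncated to $[-\chi_i,\chi_i]$, with $\pi_0=0$. Then $\pi_i-\pi_{i-1}$ is 2-Lipschitz and bounded in absolute value by the $i$th cone. Summing over $i$ gives
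$$\|\xi\|_\chi\le2\sum_{v\in Z}15a(v)/4\le15\Delta.$$
The lemma holds with $K=2+18/\epsilon$. $\square$

**The setting of `Decode`.** We are given a flow instance, a number $\Lambda$, and a nonempty set $S$ with $d(v,S)\le4\rho_\eta(v)$ for all $v\in V$. We are promised that $\|x+s^*-y^*\|\le\Lambda$ for some integer vector $y^*$ and some $0\le s^*\le\sigma$. Let $w^*_{uv}$ be the amount that an optimal plan for this norm ships between $u$ and $v$.

Scale the distances, and $\Lambda$ with them, so that they are integers of size at least 4. Form a graph $G_0$ by joining each pair $u,v$ by a private path of $d(u,v)$ unit edges. Paths are stored by their lengths. The points of $V$ are *nodes*, and the other vertices have no mass or slack. One node of $S$ is the *root*.

The procedure receives a guess $w\ge0$ for $w^*$. Each edge on the path of $u,v$ has weight $w_{uv}$, and the total weight is assumed to be at most $2\Lambda$. The procedure either decodes successfully or finds a linear inequality that separates $w$ from $w^*$.

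It modifies the graph as it runs, and distances always refer to the current graph. The ball $B(v,r)$ consists of the vertices at distance less than $r$ from $v$, together with their incident edges. Put
$$\theta=\frac1{1000(K+1)},\qquad t_k=4^k,\qquad R_k=64t_k .$$

We maintain disjoint trees, beginning with the *root tree*, which consists of the root. Any other node with slack greater than $\eta$, whether original or created later, is immediately *grounded*. This means that it is joined to the root by a new edge of weight zero, which is added to the root tree. Phase $k=0,1,\dots$ has three steps.

1. While some node $v$ is farther than $3t_k$ from every tree and one of the following cases applies, carry out that case.
   - If $w(B(v,t_k))>16\theta t_k$, make $v$ a new tree.
   - Otherwise, if $\sigma(B(v,t_k))>\eta$, join $v$ to the root by a new path of length $t_k$ and weight zero, called a *drain*.
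2. While two trees are within distance $5R_k$, join a closest pair by a shortest path.
3. For a non-root tree $T$ and an integer $\tau\in[R_k,2R_k)$, let $A_\tau$ be the set of vertices within distance $\tau$ of $T$. Call $\tau$ *good* if the edges leaving $A_\tau$ have total weight at most $\theta$, and no existing hub $u$, of any level $j$, has $|d(u,T)-\tau|\le3t_j$. Simultaneously, for every tree that has a good $\tau$, contract the *region* $A=A_\tau$ as follows.
   - Replace $A$ by a new node, a *hub of level $k$*, with mass $x(A)$ and slack $\sigma(A)$. The tree $T$ disappears.
   - Join each leaving edge to the hub by its own new path of length $t_k$, called an *arm*. The arm inherits the weight of that edge.

We stop when Step 3 finds only the root tree and every node is within distance $R_k$ of the root. The whole remaining graph, with the root tree, is the *last region*.

Trees are unions of complete paths between nodes. The choice of $\tau$ ensures that a region contains either all or none of the $3t_j$-neighbourhood of a hub of level $j$. In particular, arms are never cut.

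Give each hub of level $j$ a *credit* $7\theta t_j$. For a subgraph $X$, let $P(X)$ be the total weight of its edges plus the credits of its hubs.

**Lemma 5.** *A region $A$ contracted in phase $k$ has $P(A)\ge16\theta t_k$. The tree of every region $A$ has $O(P(A))$ edges, not counting grounding edges. The sum of $P(A)$ over all regions is $O(\Lambda)$.*

*Proof.* Every non-root tree present at the start of Step 2 of phase $k$ has a *support* $X$ with $P(X)\ge16\theta t_k$, defined as follows.

For a new tree, $X$ is the ball that created it. An older tree had no good $\tau$ in phase $k-1$. Each of the $R_{k-1}$ candidates was either crossed by weight more than $\theta$ or excluded by a hub, and a hub of level $j$ excludes at most $7t_j$ candidates. So the annulus at distances $R_{k-1}-t_{k-1}$ to $2R_{k-1}+t_{k-1}$ from that tree has $P\ge\theta R_{k-1}=16\theta t_k$. This annulus is the support.

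Supports that are balls are pairwise disjoint by the distance condition in Step 1. Supports that are annuli are pairwise disjoint as well. Within one phase this holds because trees are more than $5R_k$ apart. Across phases it holds because $2R_k+t_k<R_{k+1}-t_{k+1}$. By the same distances, a support is untouched by contractions around other trees, and it lies in the region that eventually contains its tree. This proves the first claim.

A join in phase $k$ costs at most $5R_k=320t_k$ and reduces the number of non-root trees. Charging joins to supports bounds the tree of $A$ by $40P(A)/\theta$.

Finally, a contraction removes $P(A)$ from the graph and adds at most $\theta t_k+7\theta t_k\le P(A)/2$. The initial total is at most $2\Lambda$, so the last claim follows. $\square$

Once $16\theta t_k>2\Lambda$, there are no non-root trees and no further contractions. Hence the number of phases and the running time are polynomial.

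For each region $A$ with tree $T$, fix a forest of shortest paths from $A$ to $T$, and call its paths *routes*. Define weights $\hat w$ on $A$ by adding to $w$ the weight of each leaving edge along the route from its inner endpoint. Then $\hat w(A)=O(P(A))$ by Lemma 5. With the graph and the routes fixed, $\hat w$ is a linear function of $w$ with non-negative coefficients.

In the next lemma, norms refer to the nodes of $A$ with distances measured in $A$. We put $\xi_v=x_v-\lfloor x_v\rceil$, where $\lfloor\cdot\rceil$ denotes a nearest integer.

**Lemma 6.** *For each region $A$, one can find in polynomial time one of the following:*

- *a vector $0\le s^A\le\sigma$ on $A$ with $\|\xi+s^A\|_T=O(P(A))$;*
- *a linear inequality with non-negative coefficients that $w^*$ satisfies and $w$ violates.*

*Proof.* We first establish an invariant. After Step 1 of phase $k$, for every node $v$ and every $j\le k$, either $v$ is within distance $3t_j$ of a tree, or

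$$w(B(v,t_j))\le17\theta t_j\quad\text{and}\quad\sigma(B(v,t_j))\le\eta.\tag{4}$$

After Step 1 of phase $j$ this holds with $16\theta$ in place of $17\theta$. For a hub created in phase $j$ or later, (4) holds at creation unless the hub is grounded. A node near a tree stays near it until it is absorbed. Drains and grounding edges add weight or slack to a ball only if it then contains the root, in which case $v$ is near the root tree.

A contraction in a phase $k'\ge j$ can add weight to the ball of a surviving node only through arms, and it adds at most $\theta t_j$. The ball then lies within distance $3t_{k'}$ of the new hub, so no later contraction affects it while $v$ survives. This proves the invariant. Since the original nodes are at distance at least 4 from each other, every node outside the trees also satisfies (4) for $j=0$.

Now fix $A$ and let $D(v)=d(v,T)\le2R_k$. Call $(v,r)$ *eligible* if $v$ is a node outside $T$ and $r$ is a power of two with $1\le r\le\max\{1,2\kappa D(v)\}$. If $r\ge2$, choose $t_j\in\{r,2r\}$. Then $j\le k$ and $3t_j<D(v)$, so (4) applies. A route has at most $2r$ edges in $B(v,r)$. Hence every eligible pair satisfies

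$$\hat w(B(v,r))\le36\theta r\quad\text{and}\quad\sigma(B(v,r))\le\eta.\tag{5}$$

The promised plan defines a flow in the current graph, in which an arm carries the flow of its edge. Here we sum $s^*$ and $y^*$ over absorbed points. Restrict this flow to $A$, and extend the flows of the leaving edges along their routes. Outside $T$, the result has divergence $\xi+s^*-E$ for an integer vector $E$, and its absolute value is at most $\hat w^*$.

A function in (1) extends from the nodes to all vertices, remaining 1-Lipschitz and bounded by the price. Therefore, for eligible pairs,

$$\|\xi+s^*-E\|_{v,r}\le\hat w^*(B(v,r)),\qquad\|\xi+s^*-E\|_T\le\hat w^*(A).\tag{6}$$

We test whether $\|\xi\|_{v,r}\le r/16$ for each eligible pair. Suppose that a node $u$ passes all its tests up to some radius. Rounding a real radius $r'\le\kappa D(u)$ in that range up to a power of two, and using (5), gives
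$$\|\xi+s^*\|_{u,r'}\le r'/8+\eta r'\le r'/4.$$
For $r'\le1$ we have used that this norm is linear in $r'$.

*Case 1: some test fails.* Take a failing pair $(v,r)$ with $r$ minimal. Then $\|\xi+s^*\|_{v,r}\ge r/16-\eta r=r/24$. If $r\ge2$, minimality allows us to apply Lemma 4 to $\xi+s^*$ with the price $\psi_{v,r}\le D$. Together with (6), this gives
$$\hat w^*(B(v,r))\ge\frac{r}{24(K+1)}.$$
If $r=1$, the same inequality follows from $|\xi_v+s_v^*-E_v|\ge|\xi_v|-\eta$. By (5) and the choice of $\theta$, the guess $w$ violates this inequality.

*Case 2: all tests succeed.* Lemma 4 with the price $D$, together with (6), gives
$$(K+1)\,\hat w^*(A)\ge\min_{0\le s\le\sigma}\|\xi+s\|_T .$$
Compute the right-hand side by linear programming. Either $w$ violates this inequality, or a minimizer is the required $s^A$. $\square$

**Lemma 7.** *Given $s^A$ for every region, one can compute an integer vector $m$ and a vector $0\le s\le\sigma$ with $\|x+s-m\|_S=O(\Lambda)$ in the original metric.*

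*Proof.* We use flows with values in $\mathbb R/\mathbb Z$. The cost of such a flow on a unit edge is its distance to the nearest integer, which is subadditive and at most $1/2$. We maintain a slack vector $s$ and a flow whose divergence is $x+s$ modulo 1 at every vertex except the root.

In the last region, use $s^A$ and its plan to ship $\xi+s^A$ to the root tree. A flow on that tree then corrects the divergence at all its vertices. A grounded hub belongs to this tree, so we may choose its slack freely. We choose it to equal the total of the vector $s^{A'}$ of its own region $A'$.

Now undo the contractions in reverse order. Let $u$ be the hub of a region $A$ of level $k$ with tree $T$. Let $M_u$ be the sum of the absolute flows on its arms, counting each arm once. A drain or grounding edge at $u$ is reattached to a node of $T$. We add two flows in $A$.

- The *forwarded flow* continues the flow of each leaving edge along its route. It costs at most $2R_kM_u$.
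- The *local flow* ships $\xi+s^A$ to $T$. It then changes $s^A$ so that its total is the current slack of $u$, and ships these changes along routes. Finally, it corrects the divergence on $T$ by a flow on $T$.

The change of slack is zero if $u$ is grounded, and has total size at most $\eta$ otherwise. The correction on $T$ exists because the divergence was correct at $u$. By Lemmas 5 and 6, the local flow costs $O(P(A))$.

We must bound $Y=\sum_ut_{k(u)}M_u$, where $k(u)$ is the level of $u$. The flow on the arms of a hub is determined when the region containing that hub is treated. Local flows contribute $O(\Lambda)$ to $Y$.

Consider the forwarded flow in $A$ and the $n_j$ hubs of level $j<k$ in $A$. Cut the routes at these hubs. A piece that starts at a leaving edge uses at most one arm of level $j$, and these pieces carry $M_u$ in total. From each of the $n_j$ hubs, at most one piece starts. It uses at most two arms of level $j$, and after reduction modulo 1 it carries at most $1/2$. So the forwarded flow costs at most $t_j(M_u+n_j)$ on arms of level $j$.

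Each hub lies in one region, and $\sum_{j<k}t_j\le t_k/3$. Hence
$$Y\le O(\Lambda)+Y/3+\sum_ut_{k(u)}.$$
The last sum is $O(\Lambda)$ by Lemma 5, so $Y=O(\Lambda)$. Since $R_k=64t_k$, the whole flow costs $O(\Lambda)$, not counting grounding edges.

It remains to remove the drains and grounding edges. For a node $u$, let $\mu_u$ be the diameter in $G_0$ of the set of original vertices absorbed in $u$. If $u$ is the hub of $A$, then
$$\mu_u\le|T|+4R_k+\sum_{v\in A}\mu_v.$$
By Lemma 5, the values $\mu_u$ of the nodes of the last region sum to $O(\Lambda)$.

Consider a drain of length $t$, created for a ball $B$. Treat a grounding edge as the case $t=0$, with $B$ consisting of the grounded node. The drain is now attached to an original node $p$. The original points in the nodes of $B$ have slack greater than $\eta$, so
$$d(p,S)\le4\rho_\eta(p)\le4\Big(t+\sum_{u\in B}\mu_u\Big).$$
If the drain carries $a$, with $|a|\le1/2$, cancel this amount at $p$ instead. The cost is at most $4|a|t+2\sum_{u\in B}\mu_u$.

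The first term is four times the cost already counted for the drain. For the second, the nodes of $B$ stay within distance $\max\{2t,1\}$ of the root. So they are never absorbed and lie in no later such ball. The total cost is therefore $O(\Lambda)$.

Taking representatives of the flow in $[-1/2,1/2]$ defines $m$, where at the root we choose a nearest integer. $\square$

**Lemma 8.** *In the setting of `Decode`, one can compute in polynomial time an integer vector $m$ with $\|y^*-m\|_S=O(\Lambda)$.*

*Proof.* Run the ellipsoid method over the vectors $w\ge0$ of total weight at most $2\Lambda$, using Lemma 6 for separation. The inequalities it finds have non-negative coefficients. They therefore all hold on the box $w^*+[0,\delta]^{\binom V2}$, where $\delta=\Lambda/\sum_{u,v}d(u,v)$, and this box lies in the search region. After polynomially many iterations, Lemma 6 must return $s^A$ for every region. Lemma 7 then gives $m$ and $s$.

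For $r\le d(v,S)/4\le\rho_\eta(v)$, the open ball of radius $r$ around $v$ has slack less than $\eta$. So $\|s^*-s\|_{v,r}\le\eta r$. Apply Lemma 4 with $\psi=d(\cdot,S)$, $E=y^*-m$ and $\xi=s^*-s$:
$$\|y^*-m\|_S\le K\big(\|x+s-m\|_S+\|x+s^*-y^*\|\big)=O(\Lambda).\qquad\square$$

### 2.3 The Algorithm

Build the flow instance of Lemma 1. For every power of two $\Lambda$ in a range that contains its optimum, run the following three stages.

1. Use `Decode`, `Bracket` and `Merge` to obtain an $\eta$-loose instance (Lemma 9).
2. Use `Merge` five times to obtain a $\tfrac23$-loose instance (Lemma 10).
3. Solve that instance with `Bracket` (Lemma 11), and map the solution back by Lemmas 2 and 1.

Abandon a value of $\Lambda$ if one of the steps fails. Return the cheapest solution found.

### 2.4 The Analysis

**Strategy.** Each use of `Merge` increases the optimum by at most a constant factor, and there are only six uses. After them, the feasible values at each centre have gaps of length at most $1/3$. Such a gap can be bridged by the slack of a neighbouring centre.

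**Lemma 9.** *Given a flow instance with $N=V$ and a number $\Lambda$ at least its optimum, one can compute $y^0$ such that `Merge`$(y^0,\eta)$ produces an instance with optimum $O(\Lambda)$.*

*Proof.* Let $S$ be the $\eta$-net and $(y^*,s^*)$ an optimal solution. Obtain $m$ from Lemma 8. Apply Lemma 3 with $H_v(z)=h_v(m_v+z)$, adding at each point of $S$ an extra point whose function is zero on a sufficiently large range. Then $\Omega\le h(y^*)+\|y^*-m\|_S=O(\Lambda)$. By (2), we obtain an integer vector $y^0$ with $h(y^0)+\|y^0-m\|_S=O(\Lambda)$. Hence $\|y^*-y^0\|_S=O(\Lambda)$.

Take an integral optimal plan for this last norm, with all shipments going directly from positive to negative entries. Apply its shipments, but not its cancellations, to $y^*$. The resulting vector $y$ lies coordinatewise between $y^0$ and $y^*$, and
$$\|y-y^*\|+\sum_vd(v,S)|y_v-y^0_v|\le\|y^*-y^0\|_S .$$
By (2), $h(y)\le h(y^0)+h(y^*)$. So $(y,s^*)$ costs $O(\Lambda)$, and Lemma 2 completes the proof. $\square$

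**Lemma 10.** *Given a $\lambda$-loose instance with $\lambda\le1/3$, one can compute $m$ such that `Merge`$(m,2\lambda)$ increases the optimum by a factor at most $121$.*

*Proof.* With one centre, take $m=0$. Otherwise, a centre $c$ and its nearest centre have disjoint balls with slack at least $\lambda$ each, both within distance $5\ell_c/4$ of $c$. So
$$r_c:=\tfrac25\rho_{2\lambda}(c)\le\ell_c/2,$$
and the new net $S$ satisfies $d(c,S)\le10r_c$.

If $r_c=0$, put $m_c=0$. Otherwise let $\pi_c=\psi_{c,r_c}$, and let $m_c$ be an integer nearest to $\langle\pi_c,x+\sigma/2\rangle/r_c$. The support of $\pi_c$ contains no other centre and has slack less than $2/3$. Thus, if an optimal solution $(y^*,s^*)$ has $y^*_c\ne m_c$, then
$$|\langle\pi_c,x+s^*-y^*\rangle|\ge r_c\big(|y_c^*-m_c|-\tfrac12-\tfrac13\big)\ge r_c|y_c^*-m_c|/6 .$$
By (S), the left-hand sides sum to at most $\|x+s^*-y^*\|$. By Lemma 2, the cost increases by at most $120\|x+s^*-y^*\|$. $\square$

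**Lemma 11.** *There is a polynomial-time $O(1)$-approximation for $\tfrac23$-loose flow instances.*

*Proof.* With one centre, try every value of $y$ and optimize $s$ by linear programming. So assume that there are at least two centres. For $\beta\in[1/4,1/2)$, let $B_c$ be the closed ball of radius $\beta\ell_c$ around $c$. These balls are disjoint, and $\sigma(B_c)\ge2/3$.

A *state* of $c$ consists of an integer $y_c$ and a choice of $s$ on $B_c$. Its *export* is $x(B_c)+s(B_c)-y_c$, and its *cost* is $h_c(y_c)+\|(x+s)|_{B_c}\|_{\{c\}}$. A point $v$ outside the balls can export any amount in $[x_v,x_v+\sigma_v]$ at no cost. States and exports forming a zero-sum vector $z$ give a solution whose cost is at most the sum of the state costs plus $\|z\|$.

*The relaxation.* Let $H_c(z)$ be $\ell_c|z|$ plus the minimum cost of a state with export $z$. This can be computed by enumeration and linear programming. For $v$ outside the balls, let $H_v$ be zero on its interval and infinite elsewhere. We consider these functions on the multiples of $1/(LU)$. By flow integrality, some optimal solution and its plan use only such multiples.

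Whenever a shipment of this plan has exactly one end in $B_c$, reroute it through $c$. Including the term $\ell_c|z|$, this adds at most $2\ell_c$ per unit. For uniformly random $\beta$, the ball $B_c$ separates $u$ from $v$ with probability at most
$$\frac4{\ell_c}\,\big|\psi_{c,\ell_c/2}(u)-\psi_{c,\ell_c/2}(v)\big|.$$
By (S), the expected addition over all centres is at most $8d(u,v)$ per unit. So for some $\beta$, the value $\min_z(H(z)+\|z\|)$ is at most 9 times the optimum. There are only polynomially many distinct families of balls, and we try them all.

Let $z^-\le z\le z^+$ be given by Lemma 3, and put $\Gamma_c=H_c(z_c^-)+H_c(z_c^+)$. Every point outside the balls can export $z_v$. It suffices to find a solution of cost $O(\sum_c\Gamma_c)+\|z\|$.

*One centre.* Interpolate linearly between the cheapest states with exports $z_c^-$ and $z_c^+$. By (2) and convexity of the norm, each point of this segment with integral $y_c$ is a state of cost at most $\Gamma_c$. So there are two such states whose values of $y_c$ differ by at most one and whose exports enclose $z_c$. These exports differ by at most $z_c^+-z_c^-\le\Gamma_c/\ell_c$.

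For fixed $y_c$, the possible exports form an interval of length $\sigma(B_c)\ge2/3$. Moving within this interval costs at most $\ell_c/2$ per unit. Define the *error* of a state as its export minus $z_c$. Then one of two cases holds.

- There is a state with error zero and cost at most $2\Gamma_c$.
- The value $z_c$ lies in the gap between two consecutive intervals, and this gap has length at most $\min\{1/3,\Gamma_c/\ell_c\}$. Its ends are an *upper* state, with $s=0$ and positive error, and a *lower* state, with $s=\sigma$ and negative error. Each costs at most $2\Gamma_c$.

*Absorbing the errors.* By changing its slack, every state can either raise or lower its export by $1/3$. Give the state the *range* $[-1/3,0]$ if it can raise its export by that much, and the range $[0,1/3]$ otherwise. It can then compensate for any total error in its range.

Let the *parent* of a centre be its nearest other centre, breaking ties by a fixed order on pairs. Each component of the parent graph has one cycle, of length two. We choose states so that the errors of the children of each centre sum to a value in the range of that centre.

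Start with a cycle. If both its centres have gaps, give one its upper state and the other its lower state. Otherwise, first fix a state of error zero, and then choose the state of the other centre to fit. In both cases, each error lies in the range of the other centre.

Now proceed away from the cycle, one child at a time. A child with a gap offers two errors of opposite signs that differ by at most $1/3$. One of them keeps the running sum within the range of its parent.

Finally, ship each error to the parent and compensate for it there. The error of $c$ is at most $\Gamma_c/\ell_c$ in absolute value, it travels a distance $\ell_c$, and its parent $p$ has $\ell_p\le\ell_c$. So this costs at most $2\Gamma_c$. The total cost is at most $4\sum_c\Gamma_c+\|z\|$. $\square$

**Theorem 1.** *Batched universal facility location in general metrics, with bounds $L\le U$ common to all facilities and arbitrary non-decreasing costs in the number of batches, has a deterministic polynomial-time $O(1)$-approximation. Every batch in the output has between $L$ and $U$ clients, and the constant does not depend on $L$ or $U$. In particular, the same holds for metric facility location with uniform lower and upper bounds and arbitrary opening costs.*

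*Proof.* By Lemma 1, the flow instance has optimum at most $4\,\mathrm{OPT}$. Consider the value of $\Lambda$ that lies between this optimum and twice this optimum. Lemma 9 gives an $\eta$-loose instance with optimum $O(\mathrm{OPT})$. Since $2^5\eta=2/3$, five applications of Lemma 10 give a $\tfrac23$-loose instance, again with optimum $O(\mathrm{OPT})$. Lemma 11 solves it within a constant factor. Lemmas 2 and 1 convert the result into a feasible batched solution without increasing its cost.

All vectors passed to `Merge` are polynomially bounded, and only polynomially many values of $\Lambda$ are tried. So the algorithm runs in polynomial time. $\square$

## References

1. S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. In *Proc. WAOA*, 2012.
2. H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM J. Computing*, 46(1), 2017.
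3. E. Angel, Nguyen Kim Thang, and D. Regnault. Improved local search for universal facility location. *J. Combinatorial Optimization*, 29(1), 2015.
4. M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. In *Proc. FSTTCS*, 2018.
5. R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.
6. H. Dai and S. Li. Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348, 2026.
7. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Computer and System Sciences*, 69(3), 2004.
8. Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. In *Proc. SWAT*, 2016.
9. M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Computing*, 24(2), 1995.
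10. S. Grover, N. Gupta, and R. Dabas. First approximation for uniform lower and upper bounded facility location problem avoiding violation in lower bounds. arXiv:2106.11372, 2021.
11. N. Gupta, S. Grover, and R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058, 2022.
12. R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Mathematical Analysis*, 30(4), 1999.
13. K. Kim, Y. Shin, and H.-C. An. Constant-factor approximation algorithms for the parity-constrained facility location problem. In *Proc. ISAAC*, 2020.
14. S. Li. On facility location with general lower bounds. In *Proc. SODA*, 2019.
15. M. Mahdian and M. Pál. Universal facility location. In *Proc. ESA*, 2003.
16. N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian J. Mathematics*, 10, 1958.
17. E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Functional Analysis*, 152(2), 1998.
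18. D. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proc. STOC*, 1997.
19. Z. Svitkina. Lower-bounded facility location. *ACM Trans. Algorithms*, 6(4), 2010.
20. J. Vygen. From stars to comets: Improved local search for universal facility location. *Operations Research Letters*, 35(4), 2007.
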